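\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\pr}{\operatorname{Pr}}

\title{On the form and number of admissible bounds on the mean\\
of a distribution with known finite support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study admissible lower confidence bounds for the mean of a distribution on $m$ known real values, based on $n$ i.i.d.\ observations. Learned-Miller and Bissias characterized these bounds by invariance under all reorderings of tied samples, and showed that an $N$-element sample space carries between $2$ and $(N-1)!$ of them. We sharpen both conclusions. For all but finitely many confidence levels and almost every support, a Buehler bound is admissible exactly when it has no finite ties, and neither exception can be dropped. For every support and level, the number of admissible bounds for large $n$ lies between $(N-K)!$ and a constant times $(N-m)!$, with $K$ explicit and independent of $n$. For almost every support and every sufficiently high level, it has exact order $(N-g)!$ for an integer $g$ that we identify; on three support points, $g=5$. We also obtain an asymptotic formula for two support points, and the logarithmic asymptotics of the count within the class of monotone bounds.
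\end{abstract}
\newpage
\tableofcontents
\newpage

\section{Introduction}
Let $S$ be a known set of $m\ge2$ real numbers, such as the possible scores on a test, and suppose that we observe $n$ independent draws from an unknown distribution on $S$. The counts of the $m$ values range over a sample space with $N=\binom{n+m-1}{m-1}$ elements. A lower bound on the mean is \emph{valid} at level $1-\alpha$ if no distribution on $S$ makes it err with probability above $\alpha$. It is \emph{admissible} if, in addition, it cannot be raised anywhere without losing validity. In this work, we ask what the admissible bounds look like and how many there are. We denote their number by $A_n=A_n(S,\alpha)$.

The starting point is the construction of \cite{Buehler}, which attaches to each ordering of the samples the largest valid bound that respects it; see \cite{LK} for a general account. \cite{KL00} gave conditions, for $\alpha<1/2$, under which no bound is uniformly best. \cite{Wang} proved that an inductively ordered bound for a difference of two proportions is admissible among monotone bounds when its construction meets no ties.

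The closest work is that of \cite{LB}, whose setting we adopt. Their Theorem~3.9 says that a Buehler bound is admissible if and only if every ordering consistent with it produces the same bound. In particular, injective Buehler bounds are admissible. They also prove that $2\le A_n\le(N-1)!$ for $n\ge2$ (their Theorem~4.2 and Corollary~3.14). These results leave open when an admissible bound can have ties, and where $A_n$ lies in this range. Related work treats the computation of Buehler bounds \citep{Bissias} and continuous sample spaces \citep{BL,Ming}. We know of no sharper estimate of $A_n$ in the literature.

Our results are as follows. In asymptotic statements $n\to\infty$, while $S$ and $\alpha$ are fixed and may enter the implied constants.
\begin{itemize}
\item \textbf{An explicit characterization of admissibility.} Given $m$ and $n$, for all but finitely many $\alpha$ and almost every $S$, a Buehler bound is admissible if and only if its finite values are distinct (Theorem~\ref{thm:generic}). A simple sequential rule then generates exactly the admissible bounds. Examples~\ref{ex:level} and~\ref{ex:support} show that both exceptional sets are needed.
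\item \textbf{The count up to a polynomial factor, for every support and level.} Theorem~\ref{thm:all} gives an explicit $K=K(S,\alpha)$ such that, for large $n$,
\[
(N-K)!\;\le\;A_n\;=\;O\big((N-m)!\big).
\]
\item \textbf{The exact order of growth.} For almost every $S$ and all $\alpha<\alpha_0(S)$, Theorem~\ref{thm:exact} shows that
\[
A_n=\Theta\big((N-g(S))!\big),
\]
where the integer $g(S)$ is determined by finitely many polynomial maximizations involving neither $n$ nor $\alpha$. It equals $\binom{m+1}{2}-1$ on an explicit open set of supports, which includes every three-point support (Corollary~\ref{cor:explicit}). For $m=2$, Theorem~\ref{thm:two} gives the leading constant at every level.
\item \textbf{Monotone bounds.} Within the class of bounds that never decrease when an observation increases, the number of admissible bounds is $\exp\big((\tfrac{m-2}{m-1}+o(1))N\log N\big)$ (Theorem~\ref{thm:monotone}).
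\end{itemize}

\subsection{Basic definitions}
Throughout, $0<\alpha<1$ and $d=m-1$. After a translation, $S=\{0=s_0<s_1<\dots<s_d\}$. Put $\s=(s_1,\dots,s_d)$ and $\sigma=s_1+\dots+s_d$. The phrase ``almost every $S$'' refers to Lebesgue measure on $\s$. A distribution is a vector $F=(p_0,\dots,p_d)$ in the closed simplex, with mean $\mu(F)$, and $\delta_s$ is the point mass at $s$.

\begin{definition}[samples and degrees]
A \textbf{sample} is the vector $\x=(x_1,\dots,x_d)$ of counts of $s_1,\dots,s_d$. Its \textbf{degree} is $|\x|=x_1+\dots+x_d\le n$, and the count of $0$ is $x_0=n-|\x|$. The set of all samples is $\Omega$. We write $\e_1,\dots,\e_d$ for the unit vectors and $\e_0=\0$.
\end{definition}

\begin{definition}[interior and face]
A sample is \textbf{interior} if all of $x_0,\dots,x_d$ are positive. A distribution is \textbf{interior} if all of $p_0,\dots,p_d$ are positive, and is on the \textbf{boundary} otherwise. The \textbf{face} of $F$ consists of the distributions whose support is contained in that of $F$.
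\end{definition}

There are $\binom{n-1}{d}=(1-o(1))N$ interior samples. Each has probability zero under every boundary distribution.

\begin{definition}[validity and admissibility]
A bound $B:\Omega\to[-\infty,\infty]$ is \textbf{valid} if $\pr_F\{\x:B(\x)>\mu(F)\}\le\alpha$ for all $F$. A valid bound $B$ is \textbf{admissible} if the only valid $C$ with $C\ge B$ at every sample is $C=B$.
\end{definition}

\begin{definition}[minimizers and Buehler bounds]
For $U\subseteq\Omega$, let
\[
b(U)=\inf\{\mu(F):\pr_F(U)>\alpha\},\qquad \inf\emptyset=\infty .
\]
A \textbf{minimizer} for $U$ is a distribution of mean $b(U)$ in the closure of $\{F:\pr_F(U)>\alpha\}$; one exists whenever $b(U)<\infty$. In a total order $T$ on $\Omega$, the \textbf{upper set} of $\x$ consists of $\x$ and all later samples. The \textbf{Buehler bound} $B_T$ assigns to $\x$ the value of $b$ on its upper set.
\end{definition}

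\section{Ties, minimizers, and admissibility}
We first express validity and admissibility through the set function $b$, which is nonincreasing under inclusion. We then show that finite ties in an admissible bound are exceptional.

\subsection{Testing one sample at a time}
The first lemma restates Buehler's construction.

\begin{lemma}[validity in terms of $b$]\label{lem:valid}
A bound $B$ is valid if and only if $\min_U B\le b(U)$ for every nonempty $U\subseteq\Omega$. Consequently, $B_T$ is the largest valid bound that is nondecreasing along $T$, and every valid bound lies below an admissible one.
\end{lemma}
\begin{proof}
If $\min_UB>b(U)$, some $F$ has $\pr_F(U)>\alpha$ and $\mu(F)<\min_UB$, so $B$ is invalid. Conversely, if $U=\{B>\mu(F)\}$ has $\pr_F(U)>\alpha$, then $\min_UB>\mu(F)\ge b(U)$.

Any $U$ is contained in the upper set of its first element, so $B_T$ is valid. Applying the criterion to upper sets shows that $B_T$ is the largest such bound. Finally, the criterion defines a compact subset of $[-\infty,\infty]^\Omega$, and such a set has a maximal element above each of its points.
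\end{proof}

In particular, an admissible bound equals $B_T$ for every order $T$ along which it is nondecreasing.

\begin{lemma}[properties of minimizers]\label{lem:min}
\leavevmode
\begin{enumerate}
\item[(a)] $b(U)=0$ if and only if $\0\in U$.
\item[(b)] If $\0\notin U$, then $\pr_G(U)\le\alpha$ whenever $\mu(G)\le b(U)$, with equality if $G$ is a minimizer.
\item[(c)] If $U'\subseteq U$ and $b(U')=b(U)<\infty$, every minimizer for $U'$ is a minimizer for $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
A minimizer gives $U$ probability at least $\alpha$, and $\delta_0$ is the only distribution of mean zero. This gives (a). If $\0\notin U$ and $\pr_G(U)>\alpha$, then $\mu(G)>0$, and mixing a little of $\delta_0$ into $G$ shows that $b(U)<\mu(G)$. This gives (b). Part (c) follows from the definition.
\end{proof}

The next lemma is the counterpart for our setting of the one-point criterion that \citet[Proposition~3.4]{Ming} give for merging functions.

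\begin{lemma}[one-sample test]\label{lem:test}
Let $B$ be valid, let $B(\x)<\infty$, and put $W_\x=\{\y:B(\y)>B(\x)\}$. Then $B(\x)\le b(W_\x\cup\{\x\})$, with equality if and only if every valid $C\ge B$ has $C(\x)=B(\x)$. Thus $B$ is admissible if and only if equality holds wherever $B(\x)<\infty$.
\end{lemma}
\begin{proof}
The inequality is Lemma~\ref{lem:valid}. Suppose equality holds and $C\ge B$ is valid. The minimum of $C$ on $W_\x\cup\{\x\}$ is at most $B(\x)$, while $C>B(\x)$ on $W_\x$. Hence $C(\x)=B(\x)$.

If the inequality is strict, form $C$ by raising $B(\x)$ to $b(W_\x\cup\{\x\})$. Let $U$ contain $\x$. If $U\subseteq W_\x\cup\{\x\}$, then $C(\x)\le b(U)$. Otherwise $U$ contains some $\y\ne\x$ with $B(\y)\le B(\x)$, so $\min_UC=\min_UB$. Therefore $C$ is valid.
\end{proof}

We will also use two immediate consequences. First, $b(W_\x)>B(\x)$, by Lemma~\ref{lem:valid}. Second, if $B_T$ is admissible, then $T$ begins with $\0$ \citep[Lemma~3.13]{LB}, since a sample preceding $\0$ would have value $0$ and would fail the test by Lemma~\ref{lem:min}(a).

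\subsection{Generic supports and levels}

\begin{theorem}[admissibility is the absence of finite ties]\label{thm:generic}
For each $m$ and $n$ there is a finite set $E\subset(0,1)$ with the following property. For every $\alpha\notin E$ and almost every $S$, each $U$ with $b(U)<\infty$ has a unique minimizer $F_U$, and the following are equivalent for every order $T$.
\begin{enumerate}
\item[(i)] $B_T$ is admissible.
\item[(ii)] $B_T$ takes no finite value twice.
\item[(iii)] $\pr_{F_U}(\x)>0$ for every sample $\x$ whose upper set $U$ has $b(U)<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $E$ consist of the values in $(0,1)$ that the functions $F\mapsto\pr_F(W)$, $W\subseteq\Omega$, take at their local maxima on the closed simplex. A local maximum is a critical point of the restriction to the affine hull of its face. A real polynomial has finitely many critical values, by the semialgebraic Sard theorem \citep{BCR}. So $E$ is finite, and it does not depend on $\s$.

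Fix $\alpha\notin E$. The closure of $\{F:\pr_F(U)>\alpha\}$ does not depend on $\s$ either. When it is nonempty, $b(U)$ is a minimum of linear functions of $\s$, and the vector $(p_1,\dots,p_d)$ of any minimizer is a supergradient. A finite concave function has a unique supergradient almost everywhere \citep[Section~25]{Rock}. Hence all minimizers are unique for almost every $S$. Fix such an $S$.

\textbf{(i) implies (iii).} By Lemmas~\ref{lem:test} and~\ref{lem:min}(c), $F_U$ is also the minimizer for $W_\x\cup\{\x\}\subseteq U$. If $\pr_{F_U}(\x)=0$, then $\pr_{F_U}(W_\x)\ge\alpha$. As $\alpha\notin E$, there are distributions arbitrarily near $F_U$ giving $W_\x$ probability above $\alpha$. Thus $b(W_\x)\le\mu(F_U)=B_T(\x)$, a contradiction.

\textbf{(iii) implies (ii).} A finite tie gives a sample $\x$, with upper set $U$, such that $b(U\setminus\{\x\})=b(U)<\infty$. The two sets share their minimizer, so
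\[
\pr_{F_U}(U\setminus\{\x\})\ge\alpha\quad\text{and}\quad\pr_{F_U}(\x)>0 .
\]
Lemma~\ref{lem:min} then forces $\0\in U$ and $F_U=\delta_0$. But only one sample has positive probability under $\delta_0$.

\textbf{(ii) implies (i).} If $B_T(\x)<\infty$, then $W_\x\cup\{\x\}$ is the upper set of $\x$, and Lemma~\ref{lem:test} applies.
\end{proof}

Condition (iii) describes a procedure. Start from $U=\Omega$. While $b(U)<\infty$, choose any $\x\in U$ that can occur under $F_U$, give it the value $b(U)$, and delete it from $U$. Give the remaining samples the value $\infty$. Under the hypotheses of the theorem, each run solves at most $N$ optimization problems, and the runs correspond one-to-one to the admissible bounds.

\subsection{Admissible bounds with finite ties}
Suppose that $\x,\y\notin W$ are distinct and
\begin{equation}\label{eq:tie}
b(W\cup\{\x\})=b(W\cup\{\y\})=b(W\cup\{\x,\y\})=v<\infty=b(W).
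\end{equation}
The bound equal to $\infty$ on $W$, to $v$ at $\x$ and $\y$, and to $0$ elsewhere is valid by Lemma~\ref{lem:valid}. By Lemma~\ref{lem:test}, every admissible bound above it keeps the tie. In the next two examples $n=2$, and we write a sample as its pair of observed values.

\begin{example}[one level, an open set of supports]\label{ex:level}
Let $\alpha=1/2$, $m=4$ and $s_2>2s_1$, and rescale so that $s_1=1$. Take $W=\{(0,s_i):1\le i\le3\}$, $\x=(s_2,s_2)$ and $\y=(s_3,s_3)$. With $t=p_0-1/2$ we have $\pr_F(W)=1/2-2t^2$, so $b(W)=\infty$. If $\pr_F(W\cup\{\x,\y\})>1/2$, then $|t|<p_2+p_3$, and so $\mu(F)\ge1/2-t+p_2+p_3>1/2$. The distributions $(\frac12,\frac12-\epsilon,\epsilon,0)$ and $(\frac12,\frac12-\epsilon,0,\epsilon)$ now establish \eqref{eq:tie} with $v=1/2$.
\end{example}

\begin{example}[one support, an interval of levels]\label{ex:support}
Let $S=\{0,4,5\}\cup\{1,2,6\}$, and let $U$ consist of the six pairs of distinct values from the same triple. Choose $\x$ and $\y$ in $U$ from different triples, and put $W=U\setminus\{\x,\y\}$. Each triple has average $3$ and sum of squared deviations $14$. By Cauchy--Schwarz, a distribution on either triple with mean $u$ gives $U$ probability at most $q(u)=2/3-(u-3)^2/14$, and equality is attained for $5/2\le u\le3$.

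Take any $v\in[5/2,3)$ and $\alpha=q(v)>3/5$. Then $b(W\cup\{\x\})$ and $b(W\cup\{\y\})$ are at most $v$, and $b(W)=\infty$ because $\pr_F(W)\le1/2$. Suppose $\mu(F)\le v$ and the lighter triple has mass $w\le1/2$. The conditional mean $u$ on the other triple is at most $v+6w$. Concavity and $0<q'(v)\le1/14$ give $q(u)\le\alpha+3w/7$, whence
\[
\pr_F(U)\le(1-w)^2\alpha+\tfrac37w+\tfrac23w^2\le\alpha-w\big(\tfrac32\alpha-\tfrac37-\tfrac13\big)\le\alpha .
\]
So $b(U)\ge v$, and \eqref{eq:tie} holds.
\end{example}

\section{Counting admissible bounds}
In the procedure above, a step with an interior minimizer may delete any remaining sample, whereas a step with a boundary minimizer cannot delete an interior sample. The count therefore depends on how many steps of the second kind are unavoidable. We show that a bounded number of samples of low degree can keep the minimizer interior while all other samples are deleted. The arguments in this section hold for every $S$ and $\alpha$.

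\subsection{Free and blocked sets}

\begin{definition}[free and blocked sets]
Let $0<b(U)<\infty$. We call $U$ \textbf{free} if all of its minimizers are interior. We call $U$ \textbf{blocked} if each minimizer $F$ lies on the boundary and is not a local maximum of $G\mapsto\pr_G(U)$ on the face of $F$.
\end{definition}

Part (a) of the next lemma is a variant of the separation arguments of \cite{KL06} and \citet[Lemma~3.6]{LB}.

\begin{lemma}[effect of a free or blocked upper set]\label{lem:free}
Let $\x$ have upper set $U$ in the order $T$.
\begin{enumerate}
\item[(a)] If $U$ is free, then $b(U)<b(U\setminus\{\x\})$, and every valid $C\ge B_T$ has $C(\x)=B_T(\x)$.
\item[(b)] If $U$ is blocked and $B_T$ is admissible, then $\x$ has positive probability under some minimizer for $U$. In particular, $\x$ is not interior.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If the two values were equal, a minimizer $F$ for $U\setminus\{\x\}$ would be one for $U$, and so would be interior. Then $\pr_F(U)\ge\alpha+\pr_F(\x)>\alpha$, contrary to Lemma~\ref{lem:min}(b). Hence $W_\x\cup\{\x\}=U$, and Lemma~\ref{lem:test} applies.

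(b) Let $F$ be a minimizer for $W_\x\cup\{\x\}$. By Lemmas~\ref{lem:test} and~\ref{lem:min}(c), it is one for $U$. Suppose $\pr_F(\x)=0$. Then $\pr_F(W_\x)=\alpha=\pr_F(U)$, so $U\setminus W_\x$ has probability zero under $F$, and therefore throughout the face of $F$. Since $U$ is blocked, $F$ is a limit of distributions in that face giving $W_\x$ probability above $\alpha$. This contradicts $b(W_\x)>B_T(\x)$.
\end{proof}

To recognize blocked sets we differentiate. Given $U$ and $F$, let $Y$ be the count vector of $n-1$ draws from $F$, and define
\[
h_i=\pr(Y+\e_i\in U)\quad(0\le i\le d),\qquad \nu_i=(h_i-h_0)/s_i\quad(1\le i\le d).
\]
Viewed as a homogeneous polynomial in $p_0,\dots,p_d$, the function $\pr_F(U)$ has partial derivatives $nh_i$.

\begin{lemma}[first-order condition]\label{lem:first}
Let $\0\notin U$, and let $F$ be a minimizer with $p_0>0$. Then $\nu_l=\max_i\nu_i$ for every $l\ge1$ with $p_l>0$. If this maximum is positive, $F$ is not a local maximum of $G\mapsto\pr_G(U)$ on its face.
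\end{lemma}
\begin{proof}
For $i\ne l$, change $p_i$, $p_l$ and $p_0$ at rates $1/s_i$, $-1/s_l$ and $1/s_l-1/s_i$. This stays in the simplex for a short time, preserves the mean, and changes $\pr_F(U)$ at rate $n(\nu_i-\nu_l)$. By Lemma~\ref{lem:min}(b) the rate is not positive. For the last claim, some $l\ge1$ has $p_l>0$, and moving mass from $0$ to $s_l$ increases $\pr_F(U)$.
\end{proof}

\subsection{From samples of low degree to counts}
For $R\le n$, let $Z_R=\{\x:|\x|\le R\}$. Its size $z=\binom{R+d}{d}$ does not depend on $n$.

\begin{definition}[patterns and gaps]
A nonempty $V\subseteq Z_R$ is a \textbf{free pattern} if every $U\subseteq\Omega$ with $U\cap Z_R=V$ is free. A \textbf{blocked pattern} is defined likewise. In a given order, the \textbf{gap} of $\vv\in Z_R$ is the maximal run, possibly empty, of samples outside $Z_R$ that immediately precedes $\vv$. The gap is \textbf{closed} if it contains no interior sample.
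\end{definition}

If $B_T$ is admissible, the gap of $\0$ is empty. By Lemma~\ref{lem:free}(b), the gap of $\vv$ is also closed whenever the upper set of $\vv$ meets $Z_R$ in a blocked pattern.

\begin{lemma}[free patterns give a lower estimate]\label{lem:lower}
If $V_1\supsetneq\dots\supsetneq V_f$ are free patterns, with $f\ge1$, then $A_n\ge(N-z+f-1)!/(f-1)!$.
\end{lemma}
\begin{proof}
Order $Z_R$ so that each $V_j$ is a final segment, with first element $\vv_j$. Arrange the other $N-z$ samples in $f$ ordered lists, possibly empty, and insert the $j$th list immediately before $\vv_j$. There are $(N-z+f-1)!/(f-1)!$ ways to do this. For each resulting order $T$, choose an admissible $C\ge B_T$. The inserted samples and the $\vv_j$ have free upper sets. By Lemma~\ref{lem:free}(a), $C$ agrees with $B_T$ on these samples and increases strictly along them. So $C$ determines the lists.
\end{proof}

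For the upper estimate we need to know that few samples can be likely. Put $w(\x)=\max_F\pr_F(\x)$. If $a$ is any of the $m$ counts of $\x$, then $w(\x)$ is at most
\[
\beta_n(a)=\binom na\Big(\frac an\Big)^a\Big(1-\frac an\Big)^{n-a}.
\]
Stirling's inequalities give $\beta_n(a)\le\sqrt{n/(2\pi a(n-a))}\le a^{-1/2}$ for $1\le a\le n/2$. All counts other than a largest one are at most $n/2$, so
\begin{equation}\label{eq:heavy}
\#\{\x:w(\x)>\epsilon\}\le m(1+\epsilon^{-2})^d .
\end{equation}

\begin{lemma}[closed gaps give an upper estimate]\label{lem:upper}
Fix $R$ and an integer $0\le c<z$. Suppose that, for all large $n$, every order $T$ with $B_T$ admissible has at least $c$ closed gaps. Then $A_n=O((N-c-1)!)$.
\end{lemma}
\begin{proof}
An admissible bound with $\ell$ infinite values arises from at least $\ell!$ orders. Thus $A_n\le N!\sum_\ell\rho_\ell/\ell!$, where $\rho_\ell$ is the probability that a uniformly random order gives an admissible bound with exactly $\ell$ infinite values. In such an order the last $\ell+1$ samples form a set on which $b$ is finite. So one of them, say $\y$, has $w(\y)>\alpha/(\ell+1)$. By \eqref{eq:heavy} there are $O((\ell+1)^{2d})$ candidates for $\y$.

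Fix $\y$ and $c$ members of $Z_R$. We estimate the probability that their gaps are closed and at most $\ell$ samples follow $\y$. Let $a=|Z_R\cup\{\y\}|$, and let $I$ be the number of interior samples outside this set; $I\ge N/2$ for large $n$. The $a$ samples divide these $I$ samples into $a+1$ runs, whose lengths are uniform over the $\binom{I+a}{a}$ possibilities and independent of the relative order of the $a$ samples. Given that relative order, our event forces $c$ specified runs to be empty. It also forces the last run, which is not among them, to have length at most $\ell$. Its probability is therefore at most
\[
(\ell+1)\binom{I+a-c-1}{a-c-1}\Big/\binom{I+a}{a}\le(\ell+1)(a/I)^{c+1}.
\]
A union bound gives $\rho_\ell=O((\ell+1)^{2d+1}N^{-c-1})$, uniformly in $\ell$. Summing over $\ell$ yields $A_n=O(N!\,N^{-c-1})$.
\end{proof}

\subsection{Arbitrary supports and levels}

\begin{theorem}[the count up to a polynomial factor]\label{thm:all}
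For any $S$ and $\alpha$, put
\[
t=\log\frac{2d}{1-\alpha},\quad \Lambda=\frac{t\sigma}{s_1},\quad
R_0=\Big\lceil2\Lambda+\log_2\frac1{\alpha(1-\alpha)}\Big\rceil,\quad K=\binom{R_0+d}{d}.
\]
Then $A_n\ge(N-K)!$ for every $n>R_0$, and $A_n=O((N-m)!)$.
\end{theorem}
\begin{proof}
Let $n>R_0$, and let $X$ denote the random sample. If $\mu(F)\le t\sigma/n$, then $n(1-p_0)\le\Lambda$. Hence $2^{|X|}$ has expectation $(2-p_0)^n\le e^\Lambda$, and
\begin{equation}\label{eq:tail}
\pr_F(|X|>R_0)\le e^\Lambda2^{-R_0-1}<\alpha(1-\alpha)/2 .
\end{equation}
Let $Z^\circ$ be the set of interior samples in $Z_{R_0}$. The distribution with $p_1=\dots=p_d=t/n$ has mean $t\sigma/n$. It gives $Z^\circ$ probability at least $1-de^{-t}-\alpha(1-\alpha)/2>\alpha$. So $b(U)\le t\sigma/n$ whenever $U\supseteq Z^\circ$.

\textbf{Lower estimate.} Let $U\cap Z_{R_0}=Z^\circ$. A minimizer $F$ on the boundary would satisfy $\pr_F(U)\le\pr_F(|X|>R_0)<\alpha$ by \eqref{eq:tail}, which is impossible. Thus $Z^\circ$ is a free pattern, and Lemma~\ref{lem:lower} applies with $f=1$.

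\textbf{Upper estimate.} Choose $R\ge R_0$ so that $\eta=e^\Lambda2^{-R}$ satisfies $\eta<e^{-2\Lambda}(1-s_j/s_l)$ for all $1\le j<l\le d$. Let $n>R$, let $B_T$ be admissible, and list $Z_R$ in the order $T$ as $\vv_0=\0,\vv_1,\dots$. We claim that for $0\le j\le d-1$, the sample $\vv_j$ and all samples in its gap contain only the values $s_0,\dots,s_j$. This holds for $j=0$.

Let $1\le j\le d-1$, and assume the claim for smaller indices. Let $U$ be the upper set of $\vv_j$ or of a sample in its gap, and let $F$ be any minimizer for $U$. None of $\vv_0,\dots,\vv_{j-1}$ contains the value $s_j$. Hence $U\supseteq Z^\circ$, so $n(1-p_0)\le\Lambda$. For the same reason,
\[
h_j\ge1-\pr(|Y|\ge R)\ge1-\eta .
\]
Since $\0\notin U$ and $n\ge2\Lambda$, we also have $1-h_0\ge p_0^{n-1}\ge e^{-2\Lambda}$. For every $l>j$ it follows that
\[
\nu_j\ge\frac{1-h_0-\eta}{s_j}>\frac{1-h_0}{s_l}\ge\max(\nu_l,0).
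\]
By Lemma~\ref{lem:first}, $U$ is blocked and all its minimizers are supported on $\{s_0,\dots,s_j\}$. Lemma~\ref{lem:free}(b) completes the induction. Thus $T$ has at least $d$ closed gaps, and Lemma~\ref{lem:upper} gives $A_n=O((N-d-1)!)$.
\end{proof}

\section{On the exact order of growth}
We now remove the polynomial factor, first for two support points at any level, and then for almost every support at high levels.

\subsection{Two support points}

\begin{theorem}[the binomial count]\label{thm:two}
Let $m=2$ and $\kappa=1+2\,\#\{j\ge1:e^{-j}j^j/j!\ge\alpha\}$. Then $A_n\sim e\,\kappa\,(N-2)!$.
\end{theorem}
\begin{proof}
The samples are $0,1,\dots,n$. The boundary distributions are point masses, which give no set probability $\alpha$. So every $U$ with $0<b(U)<\infty$ is free. By Lemmas~\ref{lem:free}(a) and~\ref{lem:test}, each of the $n!$ orders beginning with $0$ gives an admissible bound without finite ties. Therefore $A_n=n!\sum_\ell\rho_\ell/\ell!$, where $\rho_\ell$ is the fraction of these orders with exactly $\ell$ infinite values.

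We have $w(n)=1$ and $w(j)=w(n-j)=\beta_n(j)$. With $a_n=n!\,e^n/n^n$, which is strictly increasing,
\[
\beta_n(j)=\frac{e^{-j}j^j}{j!}\cdot\frac{a_n}{a_{n-j}} .
\]
For fixed $j\ge1$ the last factor exceeds $1$ and tends to $1$. Recall also that $\beta_n(j)\le j^{-1/2}$ for $j\le n/2$. Hence there is $\delta\in(0,\alpha)$ such that, for large $n$, exactly $\kappa$ nonzero samples have $w>\alpha$, and the other nonzero samples have $w\le\alpha-\delta$. Call the former \emph{heavy}.

Fix $\ell$. By \eqref{eq:heavy}, outside a fraction $O(n^{-2})$ of the orders, at most one of the last $\ell+1$ samples has $w>\delta/(\ell+1)$. In that case $b$ is finite on a subset of these samples exactly when the subset contains a heavy sample. There are then $\ell$ infinite values exactly when the $(\ell+1)$st sample from the end is heavy. So $n\rho_\ell\to\kappa$. In every order counted by $\rho_\ell$, one of the last $\ell+1$ samples is nonzero and has $w>\alpha/(\ell+1)$. Thus \eqref{eq:heavy} gives $n\rho_\ell=O((\ell+1)^3)$, and dominated convergence yields $A_n/(n-1)!\to\kappa\sum_\ell1/\ell!$.
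\end{proof}

\subsection{High confidence levels}
When $\alpha$ is small, the samples of least degree in $U$ govern its minimizers. For $j\ge1$, let $L_j$ be the set of nonnegative integer vectors of length $d$ and degree $j$. For nonempty $V\subseteq L_j$, define
\[
P_V(\lambda)=\sum_{\x\in V}\prod_{i=1}^d\frac{\lambda_i^{x_i}}{x_i!},\qquad
M_V=\max\{P_V(\lambda):\lambda\ge0,\ \s\cdot\lambda=1\}>0 .
\]
For $j=2$ this is a weighted form, with loops, of the graph optimization problem of \cite{MS}. We write $|\lambda|=\sum_i\lambda_i$. Differentiating toward the vertex $\e_i/s_i$ and using Euler's identity $\lambda\cdot\nabla P_V=jP_V$ shows that a maximizer satisfies
\begin{equation}\label{eq:kkt}
\partial_iP_V(\lambda)\le jM_Vs_i,\quad\text{with equality if }\lambda_i>0 .
\end{equation}
A maximizer with all coordinates positive also satisfies the following condition:
\begin{equation}\label{eq:star}
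\nabla P_V(\lambda)\text{ is a multiple of }\s,\text{ and }\nabla^2P_V(\lambda)\text{ is negative semidefinite on }\s^\perp .
\end{equation}

\begin{definition}[full and deficient sets]
The set $V$ is \textbf{full} if every maximizer has all coordinates positive. It is \textbf{deficient} if no maximizer satisfies \eqref{eq:star}.
\end{definition}

\begin{definition}[regular supports and the integer $g$]
Let $k$ be the least degree such that $L_k$ has a full subset. We have $k\le d$, because $\{(1,\dots,1)\}$ is full. Let $f$ be the largest number of sets in a strictly nested chain of full subsets of $L_k$, and put
\[
g(S)=\binom{k+d}{d}-f+1 .
\]
The support $S$ is \textbf{regular} if, for $1\le j\le k$, every nonempty subset of $L_j$ is full or deficient.
\end{definition}

\begin{lemma}[regularity is generic]\label{lem:regular}
Almost every $S$ is regular.
\end{lemma}
\begin{proof}
Fix a nonempty $V\subseteq L_j$ with $j\le d$. By homogeneity,
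\[
M_V^{-1/j}=\min\{\s\cdot\lambda:\lambda\ge0,\ P_V(\lambda)\ge1\}.
\]
This is concave in $\s\in(0,\infty)^d$, so, as in Theorem~\ref{thm:generic}, the maximizer is unique for almost every $\s$. If it is unique and $V$ is neither full nor deficient, then for some $i$ the vector $\s$ lies in the set $D_i$ on which there is a maximizer with $\lambda_i=0$ and $\partial_iP_V(\lambda)=jM_Vs_i$.

Suppose that $\s,\s'\in D_i$ differ only in that $s_i'<s_i$. Both maxima are attained on the common facet $\lambda_i=0$, so they are equal. The point $\lambda$ witnessing $\s\in D_i$ is then a maximizer for $\s'$ too, and it violates \eqref{eq:kkt} for $\s'$. Thus $D_i$ meets each line parallel to the $i$th axis at most once. It is semialgebraic, hence measurable, and has measure zero by Fubini's theorem.
\end{proof}

\begin{lemma}[the lowest degree decides]\label{lem:lowest}
Let $V\subseteq L_j$ be full (respectively, deficient). There are $\alpha_0>0$ and $n_0$ such that, whenever $\alpha<\alpha_0$ and $n\ge n_0$, every $U\subseteq\Omega$ whose samples of least degree form $V$ is free (respectively, blocked).
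\end{lemma}
\begin{proof}
It suffices to prove the conclusion eventually along any sequence of triples $(\alpha,n,U)$ with $\alpha\to0$ and $n\to\infty$. Put $\epsilon=\alpha^{1/j}$, and write $p_i=\epsilon\lambda_i/n$ for $i\ge1$. Then $\mu(F)=\epsilon\,\s\cdot\lambda/n$, and $\pr_F(U)/\alpha$ equals
\[
\Psi(\lambda)=\sum_{\x\in U}\frac{n!}{(n-|\x|)!\,n^{|\x|}}\;\epsilon^{|\x|-j}\Big(1-\frac{\epsilon|\lambda|}{n}\Big)^{n-|\x|}\prod_{i=1}^d\frac{\lambda_i^{x_i}}{x_i!}.
\]
Even for complex $\lambda$, the terms with $|\x|>j$ have total modulus at most $\epsilon e^{2\|\lambda\|_1}$. So $\Psi\to P_V$ uniformly on compact subsets of $\mathbb C^d$. By Cauchy's estimates, all derivatives converge as well.

Let $r=M_V^{-1/j}$. If $\lambda^*$ is a maximizer for $V$ and $r'>r$, then $P_V(r'\lambda^*)>1$. Hence $b(U)$ is eventually finite, and any sequence of minimizers, in the coordinates $\lambda$, has $\limsup\s\cdot\lambda\le r$. Such a sequence is bounded and satisfies $\Psi(\lambda)=1$. Each of its limit points has $P_V=1$ and $\s\cdot\lambda\le r$, and so is $r$ times a maximizer for $V$. Also $p_0\to1$. If $V$ is full, the minimizers are therefore eventually interior.

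Now let $V$ be deficient. By Lemma~\ref{lem:min}(b), an interior minimizer is a local maximum of $\Psi$ on its hyperplane of constant mean. Its gradient is thus a multiple of $\s$, and its Hessian is negative semidefinite on $\s^\perp$. If this happened infinitely often, passing to a limit and rescaling would give a maximizer satisfying \eqref{eq:star}. So the minimizers are eventually on the boundary. Along them, $\lambda\cdot\nabla\Psi(\lambda)\to j>0$ by Euler's identity. Scaling $\lambda$ up slightly stays in the same face and increases $\Psi$, so $U$ is eventually blocked.
\end{proof}

\begin{theorem}[exact order at high confidence]\label{thm:exact}
For every regular $S$, and hence for almost every $S$, there is $\alpha_0(S)>0$ such that
\[
A_n=\Theta\big((N-g(S))!\big)\qquad\text{for each fixed }\alpha<\alpha_0(S).
\]
\end{theorem}
\begin{proof}
Choose $\alpha_0$ and $n_0$ so that Lemma~\ref{lem:lowest} holds for all nonempty subsets of $L_1,\dots,L_k$. Take $R=k$, so that $g(S)=z-f+1$. Every full subset of $L_k$ is a free pattern, and Lemma~\ref{lem:lower} gives $A_n\ge(N-g(S))!/(f-1)!$.

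Conversely, let $B_T$ be admissible. The upper sets of the $z$ members of $Z_k$ meet $Z_k$ in a strictly decreasing chain of patterns. The first belongs to $\0$, whose gap is closed. Any other pattern is blocked unless its samples of least degree form a full set. By the choice of $k$, such a pattern is itself a full subset of $L_k$, and the chain contains at most $f$ of these. So at least $z-f$ gaps are closed, and Lemma~\ref{lem:upper} gives $A_n=O((N-g(S))!)$.
\end{proof}

\subsection{Explicit values}

\begin{corollary}[the largest order at high confidence]\label{cor:explicit}
Let $m\ge3$ and $g_m=\binom{m+1}{2}-1$. For every $S$ and all sufficiently small $\alpha$, we have $A_n=O((N-g_m)!)$. If
\begin{equation}\label{eq:balanced}
(d-1)s_d<s_1+\dots+s_d,
\end{equation}
then $S$ is regular and $g(S)=g_m$. In particular, $A_n=\Theta((N-5)!)$ for every three-point support and all sufficiently small $\alpha$.
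\end{corollary}
\begin{proof}
For $V\subseteq L_1$, the gradient of $P_V$ is a nonzero vector of zeros and ones. It is not a multiple of $\s$, so $V$ is deficient.

For $V\subseteq L_2$, write $P_V(\lambda)=\frac12\lambda^{\mathsf T}H\lambda$, where $H$ is a symmetric matrix of zeros and ones, and put $\theta=2M_V$. Suppose that a maximizer satisfies \eqref{eq:star}, so that $H\lambda=\theta\s$. If $H_{ij}=0$ for some $i\ne j$, we shift weight between $i$ and $j$, following Motzkin and Straus. The vector $u=\e_i/s_i-\e_j/s_j$ lies in $\s^\perp$, and
\[
0\ge u^{\mathsf T}Hu=H_{ii}/s_i^2+H_{jj}/s_j^2 .
\]
Hence $H_{ii}=H_{jj}=0$ and $u^{\mathsf T}Hu=0$. By semidefiniteness, $Hu$ is orthogonal to $\s^\perp$, so it is a multiple of $\s$. Its $i$th coordinate is zero, so $Hu=0$. Thus $H_{li}/s_i=H_{lj}/s_j$ for all $l$. Since $s_i\ne s_j$, column $i$ of $H$ vanishes, which contradicts $(H\lambda)_i=\theta s_i$.

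So all off-diagonal entries equal $1$. If $H_{ii}=1$, then $\theta s_i=|\lambda|\ge(H\lambda)_d=\theta s_d$, and $i=d$. Therefore every nonempty subset of $L_2$ is deficient, except possibly
\[
V_2=\{\e_i+\e_j:1\le i<j\le d\}\quad\text{and}\quad V_1=V_2\cup\{2\e_d\}.
\]
Lemmas~\ref{lem:lowest} and~\ref{lem:upper}, with $R=2$, $z=\binom{m+1}{2}$ and $c=z-2$, prove the first claim.

Next let $\lambda$ be a maximizer for $V_1$ or $V_2$ with some $\lambda_j=0$. By \eqref{eq:kkt}, $|\lambda|=(H\lambda)_j\le\theta s_j\le\theta s_d$. If $\lambda_i>0$, then $H_{ii}=0$, since otherwise $i=d$ and $|\lambda|=\theta s_d>\theta s_j$. Hence
\[
\lambda_i=|\lambda|-\theta s_i\le|\lambda|(1-s_i/s_d).
\]
Summing gives $1\le d-\sigma/s_d$, which \eqref{eq:balanced} excludes. Under \eqref{eq:balanced}, then, $V_1$ and $V_2$ are full, $S$ is regular, and $k=f=2$. When $d=2$, condition \eqref{eq:balanced} always holds.
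\end{proof}

The threshold $\alpha_0(S)$ is not explicit, but the counting lemmas can also be applied directly at a given level. We illustrate this on the running example of \cite{LB}.

\begin{example}[$S=\{0,1,3\}$ at $95\%$ confidence]
We show that $A_n=\Theta((N-5)!)$ for $\alpha=0.05$. Put $\lambda=n(p_1,p_2)$, and call $n\mu(F)=\lambda_1+3\lambda_2$ the \emph{cost}. Uniformly over bounded costs, the counts converge in total variation to independent Poisson variables with means $\lambda_1,\lambda_2$, and the mass outside $Z_R$ tends to zero as $R\to\infty$. The strict Poisson inequalities used below therefore hold for a large fixed $R$ and all large $n$.

List $Z_R$ starting with $\0,\e_1,\e_2,2\e_1,3\e_1,2\e_2$ and ending with $\e_1+\e_2$, and consider the patterns left by deleting an initial segment. A Poisson variable is at least $2$, $3$ or $4$ with probability $0.05$ or more only if its mean exceeds $0.35$, $0.81$ or $1.36$, respectively. This gives the last column of the following table.
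\begin{center}
\begin{tabular}{ccccc}
deleted & $\lambda$ & probability of pattern & cost & cost needed on boundary\\\hline
$4$ & $(0.5,\,0.1)$ & $>0.053$ & $0.80$ & $>0.81$\\
$5$ & $(0.5,\,0.15)$ & $>0.062$ & $0.95$ & $>1.05$\\
$6$ to $z-1$ & $(0.45,\,0.22)$ & $>0.0506$ & $1.11$ & $>1.36$
\end{tabular}
\end{center}
These $z-4$ patterns are free, and Lemma~\ref{lem:lower} gives the lower estimate.

Now let $U$ omit $\0$ and at most two other members of $Z_R$, and consider a minimizer.
\begin{itemize}
\item If $\e_1\in U$, the cost is at most $0.06$, so $\pr(Y=\0)>0.94$ and $\nu_1>0.88>\nu_2$.
\item If $\e_1\notin U$ and $\e_2\in U$, the cost is at most $0.18$, so $\pr(Y=\0)>0.83$ and $\nu_2>0.22>0.17>\nu_1$.
\item If $\e_1,\e_2\notin U$, then $0.05\le|\lambda|\le1.11$. Both $h_1-h_0$ and $h_2-h_0$ are within $\pr(|Y|\ge R)$ of $\pr(|Y|=1)$, which is bounded away from zero. So $\nu_1>\nu_2>0$.
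\end{itemize}
In each case $U$ is blocked by Lemma~\ref{lem:first}, and Lemma~\ref{lem:upper} applies with $c=4$.
\end{example}

\section{Bounds that respect the natural partial order}
Many of the orders counted so far rank a sample below one with smaller observations. Call a bound \emph{monotone} if raising an observation never lowers it, and call an order \emph{monotone} if raising an observation always gives a later sample. Let $A_n^\uparrow$ be the number of valid monotone bounds that no other valid monotone bound dominates. This is admissibility within a class, as in \cite{Wang}.

\begin{theorem}[the monotone count]\label{thm:monotone}
For every $S$ and $\alpha$, $\log A_n^\uparrow=(1-1/d+o(1))N\log N$.
\end{theorem}
\begin{proof}
\textbf{Upper estimate.} A monotone bound is nondecreasing along some monotone order $T$, and $B_T$ is then monotone too. So each bound being counted equals $B_T$ for a monotone $T$. Fixing $x_2,\dots,x_d$ divides $\Omega$ into at most $(n+1)^{d-1}$ classes, within each of which $T$ is forced. Thus $T$ is determined by its sequence of classes, and $A_n^\uparrow\le(n+1)^{(d-1)N}$. Since $\log N\sim d\log n$, this suffices.

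\textbf{Lower estimate.} Let $\gamma:[0,s_d]\to\mathbb R^m$ be the piecewise linear path from $\delta_0$ through the uniform distribution to $\delta_{s_d}$, parametrized by the mean. The function $Q(F)=\|F-\gamma(\mu(F))\|$ is Lipschitz. Choose $\epsilon>0$ so small that moving mass from any $s_i$ to $s_{i+1}$ raises $\phi=\mu-\epsilon Q$ by at least half as much as it raises $\mu$. Then $\mu/2\le\phi\le\mu$.

Evaluate $\phi$ on a sample through its empirical distribution. Raising one observation raises $\phi$ by at least $c/n$, where $c=\frac12\min_i(s_{i+1}-s_i)$. Divide $\Omega$ into the $J=O(n)$ bands $\{jc/n\le\phi<(j+1)c/n\}$. Every order that lists the bands in increasing sequence is monotone, whatever it does within them.

Fix $\delta>0$, and call a band \emph{central} if its interval lies in $[\delta,s_d-\delta]$. In any of these orders, let $\x$ lie in a central band, with upper set $U$, and put $t=\phi(\x)$. Then
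\[
\{\phi\ge t+c/n\}\subseteq U\subseteq\{\phi\ge t-c/n\}.
\]
By Chebyshev's inequality, $\phi(X)\to\phi(F)$ in probability, uniformly in $F$. So for fixed $\eta\in(0,\delta/2)$ and large $n$, uniformly in $\x$ and the order, $\gamma(t+\eta)$ gives $U$ probability above $\alpha$, and $\pr_F(U)\ge\alpha$ implies $\phi(F)\ge t-\eta$. Every minimizer therefore satisfies
\[
t-\eta\le\phi(F)\le\mu(F)\le t+\eta,\qquad Q(F)\le2\eta/\epsilon .
\]
The compact set $\gamma([\delta/2,s_d-\delta/2])$ consists of interior distributions. Taking $\eta$ small shows that $U$ is free.

The valid monotone bounds form a compact set, so each of these Buehler bounds lies below a bound counted by $A_n^\uparrow$. By Lemma~\ref{lem:free}(a), that bound determines the order within every central band. If the central bands have sizes $n_j$ with sum $N'$, the multinomial theorem gives
\[
A_n^\uparrow\ge\prod_jn_j!\ge N'!/J^{N'} .
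\]
Because $\mu/2\le\phi\le\mu$, we have $\liminf_nN'/N\to1$ as $\delta\to0$. Taking logarithms and letting $n\to\infty$ and then $\delta\to0$ completes the proof.
\end{proof}

\section{Summary of results}
We have refined the description of the admissible lower bounds on the mean over a known finite support. Apart from finitely many levels and a null set of supports, they are the Buehler bounds without finite ties, and they are obtained by repeatedly deleting a sample that can occur under the current minimizer. Both kinds of exception occur.

Their number, previously known to lie between $2$ and $(N-1)!$, is $N!/N^{\Theta(1)}$ for every fixed support and level. For two support points it is asymptotic to $e\kappa(N-2)!$. For almost every support it has exact order $(N-g(S))!$ at all sufficiently high levels. Working within the class of monotone bounds multiplies the logarithm of the count by $(m-2)/(m-1)$ in the limit.

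We have not determined the exact order at an arbitrary level when $m\ge3$, and the constant $K$ in Theorem~\ref{thm:all} has not been optimized. It is natural to ask whether $A_n=\Theta((N-g)!)$ for some integer $g=g(S,\alpha)$ in every case. We also leave open how many monotone bounds are admissible among all bounds.

\section{Disclosure}
This document, including its proofs, was prepared by an AI system.

\begin{thebibliography}{99}
\bibitem[Bissias(2025)]{Bissias}
G.~Bissias. Algorithms for approximating conditionally optimal bounds. arXiv:2507.15529, 2025.

\bibitem[Bissias and Learned-Miller(2026)]{BL}
G.~Bissias and E.~Learned-Miller. On the order-conditional optimality of Gaffke's bound. arXiv:2607.22971, 2026.

\bibitem[Bochnak et~al.(1998)]{BCR}
J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[Buehler(1957)]{Buehler}
R.~J.~Buehler. Confidence intervals for the product of two binomial parameters. \emph{Journal of the American Statistical Association}, 52:482--493, 1957.

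\bibitem[Kabaila and Lloyd(2000)]{KL00}
P.~Kabaila and C.~J.~Lloyd. When do best confidence limits exist? \emph{Statistics \& Probability Letters}, 50, 2000.

\bibitem[Kabaila and Lloyd(2006)]{KL06}
P.~Kabaila and C.~J.~Lloyd. Improved Buehler limits based on refined designated statistics. \emph{Journal of Statistical Planning and Inference}, 136, 2006.

\bibitem[Learned-Miller and Bissias(2025)]{LB}
E.~Learned-Miller and G.~Bissias. On the admissibility of bounds on the mean of discrete, scalar probability distributions from an i.i.d.\ sample. arXiv:2502.17223, 2025. Numbering follows the version of September 2026.

\bibitem[Lloyd and Kabaila(2003)]{LK}
C.~J.~Lloyd and P.~Kabaila. On the optimality and limitations of Buehler bounds. \emph{Australian \& New Zealand Journal of Statistics}, 45, 2003.

\bibitem[Ming et~al.(2026)]{Ming}
J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang, and I.~Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, version of December 2026.

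\bibitem[Motzkin and Straus(1965)]{MS}
T.~S.~Motzkin and E.~G.~Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics}, 17:533--540, 1965.

\bibitem[Rockafellar(1970)]{Rock}
R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Wang(2010)]{Wang}
W.~Wang. On construction of the smallest one-sided confidence interval for the difference of two proportions. \emph{The Annals of Statistics}, 38:1227--1243, 2010.
\end{thebibliography}
\end{document}
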